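# Periodic Compressive Sampling of Spike Trains: A Threshold at Logarithmic Period

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hegde, Duarte and Cevher showed that a refractory period lowers the cost of acquiring a spike train. For a long recording with firing rate $\rho$ and minimum spacing $\Delta$, a random matrix needs $O(\rho\log(2+1/\rho-\Delta))$ measurements per time step, and this order is optimal. Spike trains are time signals, however, and are usually acquired by devices that repeat their action every $T$ steps, such as filter banks and Fourier samplers.**

**We determine when such devices attain the bound. We fix $\Delta\ge2$, $0<\rho<1/\Delta$ and a worst-case stability constant, use cyclic shifts, and let the length $N$ grow through powers of two. If $T\le c\log N$, where $c$ depends on the fixed parameters, the optimal sampling rate is $\Theta((\log\Delta)/\Delta)$, whatever the firing rate. If $T=o(\log N)$, the rate is asymptotically at least $2/\Delta$. If $T\ge\rho^{-1}\log N$, a bank of Gaussian filters attains the order of the unrestricted bound, with no extra logarithmic factor.**

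## I. Introduction

Compressive Sensing (CS) ties the cost of acquiring a signal to the information that it carries. In *model-based* CS [1], a restriction on the support of a sparse signal reduces this cost further. Hegde, Duarte and Cevher [2] applied the idea to trains of $K$ spikes in $N$ time slots, any two spikes being at least $\Delta$ apart. For $K\ge\Delta$, their count of supports shows that
$$M=O\big(K\log(2+N/K-\Delta)\big)$$
subgaussian measurements suffice. Foucart, Minner and Needham [3] proved a matching lower bound.

The number of measurements is therefore settled. It remains to ask whether the dense random matrix can be replaced by a device suited to time signals. The standard devices filter the signal and sample the outputs uniformly, or record some of its Fourier coefficients [4–6]. Each is *periodic*: delaying the input by some number $T$ of steps only permutes the measurements or changes their phases.

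A spike train has a mean rate $\rho=K/N$ and a peak rate $1/\Delta$. In this paper, we show that the period decides which of them governs the sampling rate. Fix $\Delta\ge2$, $0<\rho<1/\Delta$ and a stability constant, and let $N$ be a large power of two. The best rate of a stable $T$-periodic sampler is
$$
\frac MN=\begin{cases}\Theta\big((\log\Delta)/\Delta\big),& T\le c\log N,\\[2pt] \Theta\big(\rho\log(2+1/\rho-\Delta)\big),& T\ge\rho^{-1}\log N.\end{cases}
$$
Here $c$ depends on the fixed parameters, while the constants in $\Theta$ depend only on the stability constant. The two rates differ by a factor of order $\log\Delta$ at $\rho=1/(\Delta+1)$, where the model of [2] is most useful. They differ by an unbounded factor as $\rho\to0$.

The lower bound comes from a reduction that loses asymptotically nothing. From a sampler of period $o(\log N)$ for trains with $K$ spikes, we extract a sampler for *all* refractory trains of a shorter length, with almost the same rate and stability. This holds for filters of any length and any choice of frequencies. The upper bound comes from a coupling argument for Gaussian filter banks.

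Section II sets out the model and earlier work. Section III treats short periods, and Section IV analyzes the filter bank. Section V combines the results, and Section VI discusses their scope.

## II. Background

### A. Spike trains as a union of subspaces

We write $[N]=\{0,\dots,N-1\}$ and $e(u)=\exp(2\pi iu)$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $C$ denotes absolute constants.

Let $\Delta\ge2$ be an integer. A subset of $[N]$ is *separated* if its elements are pairwise at least $\Delta$ apart. It is *admissible* if it is separated and has exactly $K$ elements. Let $\mathcal M_K$ consist of the vectors in $\mathbb C^N$ that vanish outside some admissible set. Let $\mathcal M_{\rm all}$ consist of all vectors with separated support. Define
$$S=N-1-(K-1)\Delta,\qquad \Lambda=K\log(2+S/K).$$
We assume that the *slack* $S$ is nonnegative. There are $\binom{S+K}{K}$ admissible sets, and the resulting sampling bound is $M=O(\Lambda)$ [2].

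The model $\mathcal M_K$ is the union of the subspaces counted in [2, Theorem 1]. The definition in [2] can also be read as allowing every separated set of at most $K$ elements. Our lower bounds apply to that larger model too. Our upper bounds in terms of $\Lambda$ concern $\mathcal M_K$ only.

*Definition 1:* Let $0<\eta\le1$. A complex matrix $\Phi$ is *$\eta$-stable* on a model $\mathcal M$ if
$$\eta\|x-x'\|\le\|\Phi(x-x')\|\le\|x-x'\|\qquad\text{for all }x,x'\in\mathcal M.$$

Up to scaling, this is the restricted isometry property (RIP) for differences of model signals. For a real matrix it suffices to check real signals. The next lemma is the lower bound of [3]; we include a proof in our normalization.

*Lemma 1:* If $\Phi$ is $\eta$-stable on $\mathcal M_K$, then $\operatorname{rank}\Phi\ge\Lambda/(16\log(1+4/\eta))$.

*Proof:* Put $q=\lfloor S/K\rfloor+1$. Place one spike of amplitude $\pm1$ in each interval $j(\Delta+q-1)+[q]$, $j\in[K]$. These signals lie in $\mathcal M_K$ and correspond to words of length $K$ over $2q$ symbols. A Hamming ball of radius $K/8$ has at most $2^{0.55K}(2q)^{K/8}\le(2q)^{3K/4}$ words. Greedy selection thus gives at least $(2q)^{K/4}$ signals at pairwise Euclidean distance at least $\sqrt K/2$.

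Their images are $\eta\sqrt K/2$ apart and lie in a ball of radius $\sqrt K$. Comparing volumes gives $(2q)^{K/4}\le(1+4/\eta)^{2\operatorname{rank}\Phi}$. Finally, $(2q)^2\ge2+S/K$. □

### B. Periodic samplers

*Definition 2:* Let $N=nT$. A matrix $\Phi\in\mathbb C^{M\times N}$ is *$T$-periodic* if $\Phi^*\Phi$ commutes with the cyclic shift by $T$. Its *rate* is $M/N$.

Any weighted selection of Fourier coefficients is $1$-periodic. A bank of $m$ cyclic convolutions, each sampled every $T$ steps, is $T$-periodic with rate $m/T$. A $T$-periodic matrix is also $D$-periodic whenever $T\mid D\mid N$.

Cut $x$ into blocks $x_j\in\mathbb C^T$, $j\in\mathbb Z_n$, and define the unitary transform
$$\hat x_\omega=n^{-1/2}\sum_jx_j\,e(-\omega j/n),\qquad\omega\in\mathbb Z_n.$$
The $n$ frequencies index the eigenspaces of the shift. A $T$-periodic $\Phi$ therefore determines $T\times T$ matrices $A_\omega$ with
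$$\|\Phi x\|^2=\sum_\omega\|A_\omega\hat x_\omega\|^2,\qquad\sum_\omega\operatorname{rank}A_\omega\le M.\tag{1}$$

### C. Earlier work on structured measurements

Random filters were proposed for CS in [6]. For ordinary sparsity, $O(K\log^2K\log^2N)$ measurements give the RIP for partial random circulant matrices [7]. The same number suffices for random block diagonal matrices acting in an incoherent basis [8], which is the closest precedent for Section IV. Random Fourier sampling needs $O(K\log^2K\log N)$ measurements [9]. At a fixed firing rate these bounds exceed $N$, and they do not use refractoriness. The lower bounds of [10, 11] concern randomly chosen rows, whereas we must exclude every periodic design.

Our lower bound uses the fact that large sets of frequencies contain additive structure. Olevskii and Ulanovskii [12] used this to rule out certain universal sampling sets. An argument of Bourgain, presented in the appendix of [13], finds a concentrated function in the span of any large set of Walsh characters. Lemma 3 is a trigonometric version based on Riesz products, and we claim no novelty for that device (see also [14, Ch. 5]).

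## III. Short Periods Cannot Use the Spike Count

We begin with an example. Let $N=KT$ with $T=\Delta$, so that every comb of spacing $\Delta$ is admissible. Write $b\otimes v$ for the signal whose $j$th block is $b_jv$. If $v$ has at most two nonzero entries, then $b\otimes v$ is a difference of model signals for every $b$.

Now let $\Phi$ be $\Delta$-periodic and $\eta$-stable on $\mathcal M_K$. Taking $b$ to be a pure tone in (1) shows that each $A_\omega$ is $\eta$-stable on single spikes. Lemma 1, applied to each $A_\omega$, gives $M=\Omega_\eta(K\log\Delta)$. Yet $\Lambda=O(K)$ when $K\ge\Delta$.

In general a pure tone produces too many spikes. We will replace it by a sparse window whose spectrum lies almost entirely on frequencies that share the same defect.

### A. Ingredient 1: the rate without a spike count

*Definition 3:* Let $R_\Delta(\eta)$ be the infimum of $r/B$ over all $B\ge1$ and all $r\times B$ matrices that are $\eta$-stable on $\mathcal M_{\rm all}\subset\mathbb C^B$.

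This function is nondecreasing in $\eta$. Separated sets remain separated when restricted to an interval. Hence a direct sum of matrices that are $\eta$-stable on $\mathcal M_{\rm all}$ has the same property.

*Lemma 2:* We have
$$R_\Delta(\eta)\ge\max\left\{\frac2\Delta,\ \frac{\log\Delta}{32\Delta\log(1+4/\eta)}\right\},$$
and $R_\Delta(\eta)=2/\Delta$ for $\eta\le1/\Delta$.

*Proof:* By taking direct sums, assume $B=2k\Delta$. A stable matrix is injective on vectors supported on the positions congruent to $0$ or $1$ modulo $\Delta$. This gives the first bound. Lemma 1 with $k$ spikes, for which the slack is at least $k\Delta$, gives the second.

For the equality, take $B=\Delta$ and columns $(1,e(t/\Delta))^\top/\sqrt2$. The squared singular values of any pair of columns lie between $1-\cos(\pi/\Delta)$ and $1+\cos(\pi/\Delta)$. After scaling, the matrix is stable with constant $\tan(\pi/(2\Delta))\ge1/\Delta$. □

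### B. Ingredient 2: sparse windows

*Lemma 3:* There is an absolute constant $C_0$ with the following property. If $\ell\ge2$ and $F\subset\mathbb Z_n$ has density $\alpha>C_0n^{-1/\ell}$, then some unit vector $b\in\mathbb C^n$ satisfies
$$\operatorname{supp}\hat b\subset F,\qquad\|b\|_1\le\sqrt n\,(\ell/2)^{-3/20}.$$

*Proof:* The mean of $|1+e(u)|/\sqrt2$ over $[0,1]$ is $2\sqrt2/\pi<2^{-3/20}$. By uniform approximation, this function is majorized by a real trigonometric polynomial $P$ of mean at most $2^{-3/20}$. Let $Q\ge1$ bound its degree, and put $C_0=Q(2Q+1)$.

Choose $d$ with $\ell/2<2^d\le\ell$. Draw $\omega,\xi_1,\dots,\xi_d$ independently and uniformly from $\mathbb Z_n$. Let $p_d$ be the probability that $F$ contains $\omega+\sum_{i\in I}\xi_i$ for every $I\subset\{1,\dots,d\}$. Since $\omega$ and $\omega+\xi_d$ are independent, conditioning on the other variables and applying Cauchy–Schwarz gives $p_d\ge p_{d-1}^2$. Thus
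$$p_d\ge\alpha^{2^d}\ge\alpha^\ell>Q(2Q+1)^d/n.$$
Each nontrivial relation $\sum_iq_i\xi_i=0$ with integers $|q_i|\le Q$ has probability at most $Q/n$. Some outcome therefore has all $2^d$ points in $F$ and satisfies no such relation. For that outcome, set
$$b_j=n^{-1/2}e(\omega j/n)\prod_{i=1}^d\frac{1+e(\xi_ij/n)}{\sqrt2}.$$
Its $2^d$ frequencies are distinct and lie in $F$, so $\|b\|=1$. Moreover,
$$\|b\|_1\le n^{-1/2}\sum_j\prod_iP(\xi_ij/n)\le\sqrt n\,2^{-3d/20},$$
because only the product of the constant terms survives the sum over $j$. □

*Lemma 4:* Let $1\le s\le n$ be an integer and let $0<\theta<1$. Suppose $w:\mathbb Z_n\to[0,\infty)$ satisfies
$$\eta\|b\|\le\|w\hat b\|\le\|b\|$$
for every $s$-sparse $b\in\mathbb C^n$. Put $\ell=2(n/(s\theta^2))^{10/3}$. Then $\eta-2\theta\le w\le1+\theta$ outside a set of density at most $2C_0n^{-1/\ell}$.

*Proof:* Let $b$ be a unit vector with $\|b\|_1\le\theta\sqrt s$. Split it into pieces $b^{(0)},b^{(1)},\dots$ of $s$ entries each, in decreasing order of magnitude. For $i\ge1$ we have $\|b^{(i)}\|\le\|b^{(i-1)}\|_1/\sqrt s$, so $\sum_{i\ge1}\|b^{(i)}\|\le\theta$. Consequently,
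$$\eta-2\theta\le\eta(1-\theta)-\theta\le\|w\hat b\|\le1+\theta.$$
Neither $\{w<\eta-2\theta\}$ nor $\{w>1+\theta\}$ can then contain the support of $\hat b$. Since $\sqrt n(\ell/2)^{-3/20}=\theta\sqrt s$, Lemma 3 bounds the density of both sets. □

### C. Ingredient 3: the reduction

Let $K_*=\min\{K,\lceil N/\Delta\rceil-K\}$. We first observe that *every separated set $J$ with $|J|\le K_*$ lies in an admissible set.* Start with the $\lceil N/\Delta\rceil$ multiples of $\Delta$ in $[N]$. Delete those at distance less than $\Delta$ from $J$, which number at most $2|J|$, and insert $J$. At least $K$ separated points remain, and any surplus outside $J$ can be discarded.

*Theorem 1:* Suppose $K_*\ge1$, and put $\lambda=N/(\Delta K_*)$. Let $\Phi\in\mathbb C^{M\times N}$ be $D$-periodic and $\eta$-stable on $\mathcal M_K$, where $D\ge2\Delta$. Let $0<\varepsilon<\eta$, and assume
$$\log\frac ND\ge C\left(\frac\lambda{\varepsilon^2}\right)^{10/3}\frac D\Delta\log\frac{2\Delta}\varepsilon\tag{2}$$
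for a sufficiently large absolute constant $C$. Then some matrix with $D-\Delta$ columns and at most $(1+\varepsilon)MD/N$ rows is $(\eta-\varepsilon)$-stable on $\mathcal M_{\rm all}$. In particular,
$$\frac MN\ge\frac{1-\Delta/D}{1+\varepsilon}\,R_\Delta(\eta-\varepsilon).\tag{3}$$

*Proof:* Put $n=N/D$, $\theta=\varepsilon/7$ and $s=\lfloor n/\lambda\rfloor$. We have $\lambda\ge1$, and (2) gives $n\ge\lambda$. Hence $1\le s\le n$ and $n/s\le2\lambda$. Use (1) with period $D$.

Let $k=\lceil(D-\Delta)/\Delta\rceil\le D/\Delta$. There are at most $(\Delta+1)^k$ separated subsets of $[D-\Delta]$, each with at most $k$ elements. For every union $J$ of two of them, choose a $\theta$-net of the unit sphere of $\mathbb C^J$. The nets can be chosen to contain in total at most
$$(\Delta+1)^{2k}(3/\theta)^{4k}\le(3\Delta/\theta)^{4k}$$
vectors.

Fix a net vector $v$, regarded as an element of $\mathbb C^D$, and let $b$ be $s$-sparse. The last $\Delta$ positions of every block of $b\otimes v$ are empty. Its support is therefore covered by two separated sets, each of size at most $ks\le K_*$. By the observation above, $b\otimes v\in\mathcal M_K-\mathcal M_K$. Its transform is $\hat b_\omega v$, so (1) shows that
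$$w(\omega)=\|A_\omega v\|$$
satisfies the hypothesis of Lemma 4, with $\ell\le2(2\lambda/\theta^2)^{10/3}$.

Call $\omega$ *good* if $\eta-2\theta\le\|A_\omega v\|\le1+\theta$ for every net vector $v$. By Lemma 4 and (2), the fraction of frequencies that are not good is at most
$$2C_0(3\Delta/\theta)^{4k}n^{-1/\ell}\le\theta.$$
By (1), some good $\omega$ has
$$\operatorname{rank}A_\omega\le\frac M{(1-\theta)n}\le(1+\varepsilon)\frac{MD}N.$$

On each $\mathbb C^J$, approximation by the net bounds the operator norm of $A_\omega$ by $(1+\theta)/(1-\theta)\le1+3\theta$. It then bounds the least singular value from below by $\eta-2\theta-\theta(1+3\theta)\ge\eta-4\theta$. Thus the first $D-\Delta$ columns of $A_\omega/(1+3\theta)$ are $(\eta-7\theta)$-stable on $\mathcal M_{\rm all}$. Expressing them in an orthonormal basis of their span gives the required number of rows. □

### D. A time-invariant sampler

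The order $(\log\Delta)/\Delta$ is already attained at period one. The construction is a routine combination of a Fejér kernel with random modulation.

*Theorem 2:* For $0<\eta<1$ and $N\ge\Delta$, there is a $1$-periodic matrix of rate $O_\eta((\log\Delta)/\Delta)$ that is $\eta$-stable on $\mathcal M_{\rm all}$.

*Proof:* Write $|\tau|$ for the distance to zero in $\mathbb Z_N$. Fix an integer $p>14$ with $(1-14/p)/(1+14/p)\ge\eta^2$. Hoeffding's inequality and a union bound supply $L=O(p^2\log(p\Delta))$ frequencies $\xi_i$ for which
$$\chi(\tau)=L^{-1}\sum_ie(\xi_i\tau/N)$$
has modulus at most $1/p$ whenever $1\le|\tau|<(p+1)\Delta$. With $B=\lceil N/\Delta\rceil$, put
$$F(\tau)=\Big|B^{-1}\sum_{j\in[B]}e(j\tau/N)\Big|^2\le\min\left\{1,\frac{\Delta^2}{4|\tau|^2}\right\}.$$
The matrix $G_{tt'}=F(t-t')\chi(t-t')$ is circulant and positive semidefinite. It has unit diagonal and rank at most $(2B-1)L$.

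Let $J$ be a union of two separated sets. A cyclic arc of $\Delta$ positions contains at most four points of $J$. Hence at most eight points of $J$ have cyclic distance in $[j\Delta,(j+1)\Delta)$ from a given point. Every absolute off-diagonal row sum of $G_{J\times J}$ is therefore at most
$$\frac8p\Big(1+\sum_{j\ge1}\frac1{4j^2}\Big)+8\sum_{j>p}\frac1{4j^2}\le\frac{14}p.$$
By Gershgorin's theorem, a factorization $\Phi^*\Phi=G/(1+14/p)$ with $\operatorname{rank}G$ rows gives the sampler. □

## IV. A Filter Bank That Attains the Sampling Bound

Let $N=nT\ge2$ and $M=nm$. Take independent $m\times T$ matrices $H_j$, $j\in\mathbb Z_n$, with independent real standard Gaussian entries. Define $\Phi$ by its output blocks:
$$(\Phi x)_j=M^{-1/2}\sum_{l\in\mathbb Z_n}H_{j-l}x_l,\qquad\text{so that}\qquad\widehat{(\Phi x)}_\omega=m^{-1/2}\hat H_\omega\hat x_\omega.\tag{4}$$
This is a bank of $m$ Gaussian filters, each sampled every $T$ steps.

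A signal concentrated at one frequency meets only $m$ independent rows. A direct union bound over supports is therefore too weak. We instead use three standard facts.

1. *Comparison* [15]. If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(\tilde X_u-\tilde X_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup\tilde X$.
2. *Concentration* [15]. An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb E\exp(u(f-\mathbb Ef))\le\exp(u^2L^2/2)$ for all real $u$.
3. *Transportation* [16]. If $G$ has density $f$ relative to standard Gaussian measure, its triangular (Knothe) rearrangement $G'$ is standard Gaussian and satisfies $\mathbb E\|G-G'\|^2\le2\mathbb E\log f(G)$.

The rearrangement is built from conditional distribution functions, so it depends measurably on any parameters of $f$.

### A. Ingredient 1: adaptive frequency weights

The worst signal chooses its spectrum after seeing the filters. The next lemma bounds what this choice can gain.

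*Lemma 5:* Let $P_1,\dots,P_p$ be the projections of an orthogonal decomposition of $\mathbb R^N$, and let $g$ be standard Gaussian. Let $\mathcal A\subset[0,1]$ be finite. Suppose $a=a(g)\in\mathcal A^p$ is measurable and $\sum_\nu a_\nu^2\le1$. Then $\sum_\nu a_\nu P_\nu g=W+Y$, where
$$\mathbb E\exp\langle z,W\rangle\le\exp\Big(\tfrac12\max_\nu\|P_\nu z\|^2\Big)\quad(z\in\mathbb R^N),\qquad\mathbb E\|Y\|^2\le2+2\log(p^2|\mathcal A|).$$

*Proof:* List the indices as $\nu_1,\dots,\nu_p$ in decreasing order of weight, breaking ties by index. Put $\alpha_i=a_{\nu_i}$ and $\alpha_{p+1}=0$. At step $i$, reveal first the label $(\nu_i,\alpha_i)$ and then the vector $G_i=P_{\nu_i}g$.

Fix values for the first $i$ labels. The projections of $g$ onto the corresponding fixed subspaces are independent standard Gaussians. Restricting to the event that these labels occur only removes mass. Hence the first $i$ labels and vectors have a joint density $r_i\le1$, relative to counting measure on the labels and Gaussian measure on the vectors.

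Let $\pi_i$ be the conditional probability of the $i$th label given the earlier steps. Let $f_i$ be the conditional density of $G_i$ given those steps and its label. Evaluated at the realized values, $r_i=\prod_{j\le i}\pi_jf_j$. Summation by parts gives
$$\sum_i\alpha_i^2\log(\pi_if_i)=\sum_i(\alpha_i^2-\alpha_{i+1}^2)\log r_i\le0.$$
Each label has at most $p|\mathcal A|$ values, so $\Pr\{\pi_i<e^{-u}\}\le p|\mathcal A|e^{-u}$. A union bound and integration in $u$ now yield
$$\mathbb E\sum_i\alpha_i^2\log f_i\le\mathbb E\max_i\log(1/\pi_i)\le1+\log(p^2|\mathcal A|).\tag{5}$$
These expectations are well defined, since $u\log u\ge-1/e$ makes the negative part of $\log f_i$ integrable.

Apply transportation to $G_i$, conditionally on the earlier steps and the $i$th label. This gives a conditionally standard Gaussian vector $G_i'$ in the range of $P_{\nu_i}$. Set
$$W=\sum_i\alpha_iG_i',\qquad Y=\sum_i\alpha_i(G_i-G_i').$$
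The summands of $Y$ are orthogonal, and $\alpha_i$ is known before $G_i$ is revealed. Thus $\mathbb E\|Y\|^2\le2\mathbb E\sum_i\alpha_i^2\log f_i$, and (5) applies.

Finally, successive conditioning gives
$$\mathbb E\exp\Big(\langle z,W\rangle-\tfrac12\sum_i\alpha_i^2\|P_{\nu_i}z\|^2\Big)=1.$$
The bound for $W$ follows from $\sum_i\alpha_i^2\le1$. □

### B. Ingredient 2: counting one period at a time

For frequency projections, Lemma 5 controls $W$ well within one time block, but gives no independence between blocks. We therefore restart the run-length code of [2] in every block.

*Lemma 6:* Suppose each block $V_j\in\mathbb R^T$ of a random vector $V\in\mathbb R^N$ satisfies $\mathbb E\exp\langle z,V_j\rangle\le\exp(\|z\|^2/2)$ for all $z$. Then
$$\mathbb E\max_{\Omega\text{ admissible}}\|V|_\Omega\|^2\le4n\log(1+T)+18\Lambda.$$

*Proof:* Put $\sigma=1+S/K$. For a separated set $J$ inside one block, let $\operatorname{ex}(J)$ be the total amount by which its consecutive gaps exceed $\Delta$. Define its cost
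$$\kappa(J)=|J|\log(4(1+\sigma))+\operatorname{ex}(J)/\sigma.$$
For an independent standard Gaussian $h\in\mathbb R^J$,
$$\mathbb E\exp(\|V|_J\|^2/4)=\mathbb E\exp(\langle h,V|_J\rangle/\sqrt2)\le\mathbb E\exp(\|h\|^2/4)=2^{|J|/2}.$$

Let $U_j$ be the maximum of $\|V|_J\|^2/4-\kappa(J)$ over separated subsets of block $j$, including the empty set. A nonempty $J$ is determined by its first point and its excess gaps. Since $\sum_{u\ge0}e^{-u/\sigma}\le1+\sigma$,
$$\mathbb Ee^{U_j}\le1+T\sum_{k\ge1}\frac{(1+\sigma)^{k-1}2^{k/2}}{(4(1+\sigma))^k}\le1+T.$$
Hence $\mathbb EU_j\le\log(1+T)$.

The pieces of an admissible set have total size $K$ and total excess at most $S$. Their total cost is at most $K\log(4(1+\sigma))+K\le4.5\Lambda$. Thus $\|V|_\Omega\|^2/4\le\sum_jU_j+4.5\Lambda$ for every admissible $\Omega$. □

### C. The sampling bound

*Theorem 3:* Let $0<\delta<1$ and $t>0$. If
$$m\ge C\delta^{-2}\big(\Lambda/n+\log N+t\big),$$
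then, with probability at least $1-e^{-t}$, the filter bank (4) satisfies
$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2$$
for every $x$ supported on a union of four admissible sets.

*Proof:* Let $\mathcal X$ be the set of real unit vectors with such supports. For a nonnegative sequence with $a_{-\omega}=a_\omega$, let $\mathsf D_a$ be the real operator that multiplies $\hat x_\omega$ by $a_\omega$. Define
$$\Gamma(g)=\sup_{\|a\|\le1}\ \sup_{x\in\mathcal X}\langle\mathsf D_ag,x\rangle,\qquad\gamma=\mathbb E\Gamma(g),$$
where $g\in\mathbb R^N$ is standard Gaussian.

*Step 1: a bound on $\gamma$.* Round the weights down to multiples of $1/N$. This changes $\Gamma(g)$ by at most $\|g\|/N$, whose mean is at most one. Choose a maximizer $a(g)$ among the finitely many rounded sequences. Apply Lemma 5 to the projections onto the frequency pairs $\{\omega,-\omega\}$.

If $z$ is supported in one block, then $\|P_\nu z\|^2\le2\|z\|^2/n$. Lemma 6 therefore applies to $V=\sqrt{n/2}\,W$. For $x\in\mathcal X$ we have
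$$\langle W+Y,x\rangle\le2\max_\Omega\|W|_\Omega\|+\|Y\|.$$
Taking expectations gives
$$\gamma^2\le C(\Lambda/n+\log N).\tag{6}$$

*Step 2: decoupling.* Put $\zeta=\mathbb E\sup_{x\in\mathcal X}|\|\Phi x\|^2-1|$, and let $\Phi'$ be an independent copy of $\Phi$, built from matrices $H'_j$. We have $\mathbb E\|\Phi'x\|^2=1$, and $(\Phi\pm\Phi')/\sqrt2$ are again independent copies of $\Phi$. Jensen's inequality gives
$$\zeta\le\mathbb E\sup_{x\in\mathcal X}\big|\|\Phi x\|^2-\|\Phi'x\|^2\big|=2\,\mathbb E\sup_{x\in\mathcal X}|\langle\Phi x,\Phi'x\rangle|.\tag{7}$$

*Step 3: comparison.* We apply the argument of Chevet's inequality at each frequency. Condition on $\Phi'$, and consider pairs $(x,y)$ with $x\in\mathcal X$ and $y=\pm\Phi'x$. With fresh independent standard Gaussians $g\in\mathbb R^N$ and $h\in\mathbb R^M$, define
$$X_{x,y}=\sqrt m\,\langle\Phi x,y\rangle=\sum_\omega\langle\hat H_\omega\hat x_\omega,\hat y_\omega\rangle,$$
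$$\tilde X_{x,y}=\sum_\omega\|\hat y_\omega\|\langle\hat g_\omega,\hat x_\omega\rangle+\sum_\omega\|\hat x_\omega\|\langle\hat h_\omega,\hat y_\omega\rangle.$$
Both processes are real, by conjugate symmetry. For complex unit vectors $u,u',v,v'$ and scalars $c,c'\ge0$,
$$
\begin{aligned}
\|cvu^*-c'v'u'^*\|^2&=(c-c')^2+cc'\|vu^*-v'u'^*\|^2\\
&\le(c-c')^2+2cc'\big(\|u-u'\|^2+\|v-v'\|^2\big)\\
&\le2\|cu-c'u'\|^2+2\|cv-c'v'\|^2.
\end{aligned}
$$
Use this with $c=\|\hat x_\omega\|\|\hat y_\omega\|$ and with $u,v$ the directions of $\hat x_\omega,\hat y_\omega$, and sum over $\omega$. By Parseval's identity, the increments of $X$ are dominated by those of $\sqrt2\tilde X$. Hence $\mathbb E\sup X\le\sqrt2\,\mathbb E\sup\tilde X$.

We now average over $\Phi'$ as well. The first sum in $\tilde X$ is at most $\|y\|\Gamma(g)$. Its expected supremum is at most $\gamma\sqrt{1+\zeta}$.

For the second sum, define a real vector $g'$ by
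$$\hat g'_\omega=(\hat H'_\omega)^*\hat h_\omega/\|\hat h_\omega\|.$$
Given $h$, it is linear in $H'$, and Parseval's identity shows that $\langle g',z\rangle$ has variance $\|z\|^2$ for every real $z$. Thus $g'$ is standard Gaussian and independent of $h$. By (4), the second sum equals
$$\pm m^{-1/2}\sum_\omega\|\hat x_\omega\|\|\hat h_\omega\|\langle\hat g'_\omega,\hat x_\omega\rangle\le m^{-1/2}\max_\omega\|\hat h_\omega\|\,\Gamma(g'),$$
where we used $\mathcal X=-\mathcal X$. Each $\|\hat h_\omega\|$ is $1$-Lipschitz in $h$ and has second moment $m$. Concentration gives
$$\mathbb E\max_\omega\|\hat h_\omega\|\le\sqrt m+\sqrt{2\log n}\le(1+\sqrt2)\sqrt m.$$
Writing $\beta=\gamma/\sqrt m$, we conclude from (7) that
$$\zeta\le2\sqrt2\,\beta\big(1+\sqrt2+\sqrt{1+\zeta}\big).$$
By (6) and the hypothesis on $m$, we may assume $\beta\le\delta/90$. Using $\sqrt{1+\zeta}\le1+\zeta/2$, we obtain $\zeta\le15\beta\le\delta/6$.

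*Step 4: the probability.* The variable $Z=\sup_{x\in\mathcal X}|\|\Phi x\|-1|$ has mean at most $\zeta$. It is $m^{-1/2}$-Lipschitz in $H$, because (4) gives $\|\Phi x\|^2\le m^{-1}\sum_j\|H_j\|^2$ for unit $x$. With probability at least $1-e^{-t}$,
$$Z\le\delta/6+\sqrt{2t/m}\le\delta/3.$$
Squaring proves the claim for real $x$. The complex case follows by separating real and imaginary parts. □

For fixed $\delta$, choosing $n$ of order $\Lambda/\log N$, when $N$ has such a divisor, gives $O(\log N)$ filters and $O(\Lambda)$ measurements. With $\delta=0.1$, Theorem 3 supplies the RIP hypothesis for model-based CoSaMP with exact model approximations [1, 2]. From $y=\Phi x+\nu$ with real $x\in\mathcal M_K$, its $i$th iterate then has error at most $2^{-i}\|x\|+15\|\nu\|$.

## V. The Threshold

*Theorem 4:* Fix $\Delta\ge2$, $0<\rho<1/\Delta$ and $0<\eta<1$. Let $N\to\infty$ through powers of two, let $K=\lfloor\rho N\rfloor$, and let $T=T(N)$ divide $N$. Let $\mu$ be the least rate of a $T$-periodic matrix that is $\eta$-stable on $\mathcal M_K$. There is $c=c(\Delta,\rho,\eta)>0$ such that the following hold.

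**(a)** If $T\le c\log N$ and $N$ is large, then $\mu=\Theta_\eta((\log\Delta)/\Delta)$.

**(b)** If $T\ge\rho^{-1}\log N$ and $N$ is large, then $\mu=\Theta_\eta(\rho\log(2+1/\rho-\Delta))$.

**(c)** If $T=o(\log N)$, then $\liminf\mu\ge2/\Delta$. If also $T\to\infty$, then
$$\lim_{\varepsilon\downarrow0}R_\Delta(\eta-\varepsilon)\le\liminf\mu\le\limsup\mu\le R_\Delta(\eta).$$
In this last regime, $\mu\to R_\Delta(\eta)$ for all but countably many $\eta$, and $\mu\to2/\Delta$ for every $\eta\le1/\Delta$.

*Proof:* The parameter $\lambda$ of Theorem 1 tends to $1/\min\{\rho\Delta,1-\rho\Delta\}$, and $\Lambda/N\to\rho\log(2+1/\rho-\Delta)$.

(a) Let $D$ be the least power of two that is at least $\max\{T,2\Delta\}$, and take $\varepsilon=\eta/2$. Condition (2) holds for small $c$ and large $N$. By (3), $\mu\ge R_\Delta(\eta/2)/4$. Lemma 2 gives the lower bound, and Theorem 2 gives the upper bound.

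(b) Lemma 1 gives the lower bound. Apply Theorem 3 with $t=1$ and $\delta=(1-\eta^2)/(1+\eta^2)$, and divide $\Phi$ by $\sqrt{1+\delta}$. The result is $\eta$-stable with positive probability. Its rate is $m/T=O_\eta(\Lambda/N+(\log N)/T)$, and $(\log N)/T\le\rho$.

(c) Choose powers of two $D\ge T$ with $D\to\infty$ and $D=o(\log N)$. For each fixed $\varepsilon$, condition (2) eventually holds. Let $N\to\infty$ and then $\varepsilon\downarrow0$ in (3). Together with Lemma 2, this proves both lower bounds.

For the upper bound, fix an $r\times B$ matrix that is $\eta$-stable on $\mathcal M_{\rm all}$. In each period, use $\lfloor T/B\rfloor$ copies of it and record the remaining coordinates directly. This sampler is $T$-periodic and $\eta$-stable, with rate at most $r/B+B/T$. Let $T\to\infty$ and take the infimum. The final assertions follow from the monotonicity of $R_\Delta$ and Lemma 2. □

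## VI. Discussion

We have determined, up to a constant factor, the period at which the sampling bound of [2] becomes attainable at a fixed firing rate. Below this threshold, a sampler pays for the peak firing rate and cannot exploit the number of spikes. Since stability forces $M\ge K$, a bank of $m$ filters has $T\le mN/K$. A bank of $o(\log N)$ filters therefore falls under Theorem 4(a), while $O(\log N)$ filters attain the unrestricted order.

These are worst-case results for cyclic systems. The constant $c$ supplied by (2) is very small, although the example that opens Section III needs no assumption on $N$ beyond $N=K\Delta$. We have not determined the rate for $c\log N<T<\rho^{-1}\log N$. Nor have we determined how far the filters in (4), which have length $N$, can be shortened.

## References

[1] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Info. Theory*, 2010.

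[2] C. Hegde, M. F. Duarte, and V. Cevher. Compressive sensing recovery of spike trains using a structured sparsity model. In *Proc. SPARS*, 2009.

[3] S. Foucart, M. F. Minner, and T. Needham. Sparse disjointed recovery from noninflating measurements. *Appl. Comput. Harmon. Anal.*, 2015.

[4] M. Vetterli, P. Marziliano, and T. Blu. Sampling signals with finite rate of innovation. *IEEE Trans. Signal Processing*, 2002.

[5] K. Gedalyahu, R. Tur, and Y. C. Eldar. Multichannel sampling of pulse streams at the rate of innovation. *IEEE Trans. Signal Processing*, 2011.

[6] J. A. Tropp, M. B. Wakin, M. F. Duarte, D. Baron, and R. G. Baraniuk. Random filters for compressive sampling and reconstruction. In *Proc. ICASSP*, 2006.

[7] F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

[8] A. Eftekhari, H. L. Yap, C. J. Rozell, and M. B. Wakin. The restricted isometry property for random block diagonal matrices. *Appl. Comput. Harmon. Anal.*, 2015.

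[9] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *Proc. SODA*, 2016.

[10] A. S. Bandeira, M. E. Lewis, and D. G. Mixon. Discrete uncertainty principles and sparse signal processing. *J. Fourier Anal. Appl.*, 2018.

[11] S. Rao. Improved lower bounds for the restricted isometry property of subsampled Fourier matrices. arXiv:1903.12146, 2019.

[12] A. Olevskii and A. Ulanovskii. Universal sampling and interpolation of band-limited signals. *Geom. Funct. Anal.*, 2008.

[13] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.*, 2008.

[14] D. Chafaï, O. Guédon, G. Lecué, and A. Pajor. *Interactions between Compressed Sensing, Random Matrices and High Dimensional Geometry*. Société Mathématique de France, 2012.

[15] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

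[16] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
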